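\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CovE}{\mathsf{Cov}_J}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
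\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}{\widetilde}

\title{\textbf{Ensemble Kalman randomized maximum likelihood estimation for nonlinear inverse problems: finite ensembles and a sharp threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman randomized maximum likelihood estimation, introduced by Stavrinides and Qian, is a derivative-free sampler in which each particle keeps one perturbed copy of the data throughout the iteration. Its authors proved convergence for linear forward maps and infinite ensembles. This work treats nonlinear maps and finite ensembles. Suppose that the range of the forward map is nearly flat, and let $\eta$ be the relative deviation of its Jacobian from some matrix unknown to the algorithm. If $\eta<1/\sqrt3$, an ensemble of size proportional to the parameter dimension has an exponentially attracting fixed point, with a rate and a basin independent of the dimension. The constant $1/\sqrt3$ is sharp. The sampling error is controlled by the departure from flatness. For a flat range, the limit consists of exact independent samples of the Jeffreys posterior, which can be far from every Gaussian. The unmodified method reaches this limit from any initial mean when $\eta$ is below a dimension-free constant, and a derivative-free warm start extends global convergence to all $\eta<1/\sqrt3$. We also identify two obstructions that persist for infinite ensembles. An arbitrarily weak nonlinearity can stall a thin initial ensemble, and the regularized method can have a data misfit floor that does not decrease with the noise.
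\end{abstract}

\section{Introduction}\label{sec:intro}

In an inverse problem, a parameter $v\in\R^d$ is to be recovered from noisy observations of $H(v)$. In reservoir modeling, climate science and data assimilation, the forward map $H$ is a nonlinear simulator whose derivatives are often unavailable, and one wants a measure of uncertainty along with an estimate.

Ensemble Kalman methods address this setting by replacing derivatives with sample covariances. Ensemble Kalman inversion (EKI) \cite{ILS} is an optimizer whose ensemble collapses. Its convergence is analyzed in \cite{SS,QB} for linear maps and, with covariance inflation, in \cite{CT} for nonlinear maps. Related samplers \cite{EKS,HHRS} recover linear Gaussian posteriors in the mean field limit, but ensemble Kalman methods are biased for general nonlinear problems \cite{ESS,DL}. For the ensemble Kalman filter, the works \cite{CHSV,CMSV} bound this bias by the distance from a Gaussian or an affine model, with constants that depend on the dimension and the number of steps. The work \cite{JM} shows that a single mean field update is exact precisely when the posterior depends on the data through a linear shift. Non-asymptotic bounds for a single update are given in \cite{AS}.

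A second family of samplers solves randomly perturbed problems. Randomized maximum likelihood estimation (RMLE) \cite{Kit,OHR} minimizes one perturbed misfit per sample. Randomize-then-optimize (RTO) \cite{RTO} instead solves a fixed projection of the perturbed equations. Both normally use derivatives. The ensemble RML smoother \cite{CO,RSE} replaces them with a regression over the ensemble.

Stavrinides and Qian \cite{SQ} combined the two families by running EKI with data perturbations that are drawn once and then held fixed. For linear $H$ and an infinite ensemble, they proved that each particle converges exponentially fast to its own RMLE solution. They left convergence for nonlinear and non-Gaussian problems open. A revised version of their paper adds a nonlinear experiment, but we know of no nonlinear convergence theorem for the method. The difficulty is that one gain, computed from a non-Gaussian ensemble, has to serve particles at which the Jacobians differ by an amount of order one. The ensemble does not collapse, so these differences never disappear.

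This work makes the following contributions.
\begin{enumerate}
\item We separate the nonlinearity of $H$ into a tangential part $\eta$ and a normal part $\chi$. For $\eta<1/\sqrt3$ and small $\chi$, we prove that $O(d)$ particles have an exponentially attracting fixed point, with dimension-free constants. We show that $1/\sqrt3$ cannot be increased.
\item We identify the limit. It solves an RTO equation and lies within $O(\chi)$ of independent samples from a law that is $O(\chi)$-close to the Jeffreys posterior. When $\chi=0$ the samples are exact, although the ensemble is finite and the target is not Gaussian.
\item We prove global convergence of the unmodified method for $\eta+\chi$ below a dimension-free constant, with an ensemble size that is linear in $d$ up to logarithms. With a warm start, we obtain global convergence for every $\eta<1/\sqrt3$.
\item We deduce exact posterior sampling for a class of nonlinear smoothing problems.
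\item We prove two obstructions in the mean field limit. One of them also applies to the ensemble RML smoother.
\end{enumerate}

Section~\ref{sec:background} recalls the problem and the algorithm. Section~\ref{sec:results} states the main results. Section~\ref{sec:smoothing} gives the warm start and the application to smoothing. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Background}\label{sec:background}

Section~\ref{subsec:problem} sets up the inverse problem, and Section~\ref{subsec:alg} describes the method of \cite{SQ}.

\subsection{Problem formulation}\label{subsec:problem}

Let $H:\R^d\to\R^n$ and $y=H(v)+\varepsilon$, where $\varepsilon\sim\cN(0,\Gamma)$ and $\Gamma\succ0$. We consider the two densities
\begin{equation}\label{eq:posteriors}
\pi(v)\propto \exp\Big(-\tfrac12\|y-H(v)\|_{\Gamma^{-1}}^2\Big),\qquad
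\pi_{\rm Jef}(v)\propto \det\big(DH(v)^\top\Gamma^{-1}DH(v)\big)^{1/2}\,\pi(v).
\end{equation}
They are the posteriors under the flat prior and under the Jeffreys prior. A problem with forward map $\cG$, data $y_{\rm obs}$, noise covariance $\Gamma_{\rm obs}$ and prior $\cN(\mu_{\rm pr},\Gamma_{\rm pr})$ is included by setting
\begin{equation}\label{eq:RLS}
H(v)=(\cG(v),v),\qquad y=(y_{\rm obs},\mu_{\rm pr}),\qquad \Gamma=\diag(\Gamma_{\rm obs},\Gamma_{\rm pr}).
\end{equation}
Then $\pi$ is the usual Bayesian posterior. RMLE draws independent $y^{(j)}\sim\cN(y,\Gamma)$ for $j=1,\dots,J$ and minimizes $\|y^{(j)}-H(v)\|_{\Gamma^{-1}}$ for each $j$.

\subsection{Ensemble Kalman RMLE}\label{subsec:alg}

Ensemble Kalman RMLE draws the $y^{(j)}$ once, independently of the initial ensemble, and iterates
\begin{equation}\label{eq:alg}
v_{i+1}^{(j)}=v_i^{(j)}+\bK_i\big(y^{(j)}-H(v_i^{(j)})\big),\qquad
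\bK_i=\CovE[v_i,H(v_i)]\big(\CovE[H(v_i)]+\Gamma\big)^{-1}.
\end{equation}
Here $\CovE$ is the sample covariance over the $J$ particles, with divisor $N=J-1$. The \emph{mean field} iteration uses true covariances instead. We collect the particles in a matrix $V_i\in\R^{d\times J}$ and write \eqref{eq:alg} as $V_{i+1}=\Psi(V_i)$. The particles never leave the affine hull of the initial ensemble, so $J>d$ is necessary for sampling in all of $\R^d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix with $J$ columns, $\|V\|_J=\|V\|_F/\sqrt N$ measures the root mean square size of a column.

\section{Ensemble Kalman RMLE for nonlinear forward maps}\label{sec:results}

This section defines our measures of nonlinearity (Section~\ref{subsec:measures}), states the convergence results (Section~\ref{subsec:conv}), and describes the obstructions (Section~\ref{subsec:obstr}). Proofs are deferred to Section~\ref{sec:analysis}.

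\subsection{Tangential and normal nonlinearity}\label{subsec:measures}

Let $A\in\R^{n\times d}$ be an injective reference matrix. It is used only in the analysis and may be arbitrarily ill-conditioned. The iteration \eqref{eq:alg} commutes with invertible affine changes of the state and observation coordinates. We may therefore assume that
\[
\Gamma=I_n,\qquad A=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad H(v)=\begin{bmatrix}T(v)\\ g(v)\end{bmatrix},\qquad T(v)=v+f(v).
\]
In the original coordinates, the state norm is $\|Av\|_{\Gamma^{-1}}$. Lengths are thus measured in posterior standard deviations of the reference linear problem.

\begin{assumption}\label{ass}
The map $H$ is Lipschitz, and $\|Df(v)\|\le\eta<1$ and $\|Dg(v)\|_F\le\nu$ for almost every $v$.
\end{assumption}

The map $T$ is then a bi-Lipschitz bijection of $\R^d$. After translations we may assume that
\[
y=(0,r),\qquad T(0)=0,\qquad \E\, g(u)=0,\qquad\text{where } u=T^{-1}(\xi),\quad \xi\sim\cN(0,I_d).
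\]
Let $\lambda\le\nu|r|$ be the Lipschitz constant of $v\mapsto r^\top g(v)$, and define
\begin{equation}\label{eq:chi}
s=\sqrt{1+n/J},\qquad \chi=\lambda+s\nu .
\end{equation}
The number $\eta$ measures nonlinearity along the range of $A$. It is a relative of the constant in the tangential cone condition \cite{HNS}. The number $\chi$ measures how far the range of $H$ is from being flat, weighted by the residual as in Gauss--Newton theory. We can take $\chi=0$ whenever $n=d$. The distinction follows that of Bates and Watts \cite{BW} between parameter-effects curvature and intrinsic curvature. Since $\eta$ bounds a spectral norm, $f$ may displace a typical particle by $\eta\sqrt d$ standard deviations.

Write $y^{(j)}=(\xi_1^{(j)},\,r+\xi_2^{(j)})$, and collect the perturbations in standard Gaussian matrices $\Xi_1$ and $\Xi_2$. Functions act on matrices column by column. Define
\[
U=T^{-1}(\Xi_1).
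\]
The columns of $U$ are independent copies of $u$, whose law we denote by $\pi_u$. If $\nu=0$, they are exactly the RMLE solutions.

\subsection{Finite ensemble convergence}\label{subsec:conv}

Our first result gives the fixed point and its basin. None of the constants in this subsection depend on $d$, $n$, $A$ or $\Gamma$.

\begin{theorem}\label{thm:local}
Let $\eta<1/\sqrt3$, let $q_0=\sqrt{(1+3\eta^2)/2}$, and fix $q\in(q_0,1)$. There are constants $c,C,\rho>0$, depending only on $\eta$ and $q$, with the following property. If Assumption~\ref{ass} holds, $\chi\le c$ and $J\ge Cd$, then with probability at least $1-e^{-cJ}$:
\begin{enumerate}[(a)]
\item $\Psi$ maps the ball $\cB=\{V:\|V-U\|_J\le\rho\}$ into itself and is a $q$-contraction there. Every ensemble in $\cB$ therefore converges at rate $q^i$ to the same fixed point $V_\infty$.
\item $\|V_\infty-U\|_J\le C\chi$. In particular, $V_\infty=U$ if $\nu=0$.
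\item The gain $\bK_\infty$ at $V_\infty$ has rank $d$, and $v_\infty^{(j)}$ is the unique solution of $\bK_\infty(y^{(j)}-H(v))=0$.
\end{enumerate}
\end{theorem}

The RMLE optimality condition is $DH(v)^\top(y^{(j)}-H(v))=0$, with a different matrix for each sample. In (c) all particles share one matrix. For nonlinear maps the method therefore solves the RTO equation of \cite{RTO}, with a projection selected by the ensemble. The next result relates $U$ to the posteriors \eqref{eq:posteriors}.

\begin{proposition}\label{prop:KL}
Under Assumption~\ref{ass},
\[
\KL(\pi_u\,\|\,\pi_{\rm Jef})\le\frac{\lambda^2+2\nu^2}{2(1-\eta)^2}.
\]
If $\log\det DT$ agrees almost everywhere with a $\beta$-Lipschitz function, then also
\[
\KL(\pi_u\,\|\,\pi)\le\frac{(\lambda+\beta)^2+\nu^2}{2(1-\eta)^2}.
\]
\end{proposition}

Tangential nonlinearity by itself thus causes no error relative to $\pi_{\rm Jef}$. If $\nu=0$, then outside an event of probability $e^{-cJ}$ the limit coincides with $J$ independent samples of $\pi_{\rm Jef}$. If $\det DT$ is also constant, these are samples of $\pi$.

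The threshold in Theorem~\ref{thm:local} is sharp, even for analytic maps with a flat range.

\begin{theorem}\label{thm:sharp}
For each $\eta\in(1/\sqrt3,1)$ there is a real-analytic $H:\R^2\to\R^2$ that satisfies Assumption~\ref{ass} with $\nu=0$ and has the following property for $y=0$. With probability tending to one as $J\to\infty$, the set of initial ensembles from which \eqref{eq:alg} converges to $U$ has Lebesgue measure zero.
\end{theorem}

An initial ensemble drawn independently of the perturbations lies at a distance of order at least $\sqrt d$ from $U$. In high dimension it is far outside $\cB$. Our global result closes this gap without changing the algorithm.

\begin{theorem}\label{thm:global}
For each $\kappa\ge1$ there are constants $c,C>0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{ass} hold with $\eta+\chi\le c$. Draw the initial particles independently from $\cN(\mu_0,\Sigma_0)$, where $\mu_0$ is arbitrary and $\kappa^{-2}I\preceq\Sigma_0\preceq\kappa^2I$. Put $R=3+\sqrt d+|\mu_0|$. If $J\ge Cd\log^2R$, then with probability at least $1-e^{-cJ}$ the conclusions of Theorem~\ref{thm:local} hold with $q=3/4$, and
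\[
\|V_i-V_\infty\|_J\le CR\,(3/4)^i\qquad\text{for all } i\ge0 .
\]
\end{theorem}

\subsection{Obstructions in the mean field limit}\label{subsec:obstr}

For injective linear maps, the mean field iteration converges from every positive definite initial covariance \cite{SQ}. An arbitrarily weak nonlinearity destroys this property, which is why Theorem~\ref{thm:global} has a hypothesis on $\Sigma_0$. A related early stopping of the iterative ensemble Kalman filter is studied in \cite{WWS}.

\begin{proposition}\label{prop:stall}
Let $\eta\in(0,1)$, $H(a,b)=(a,\,b+\eta|a|)$, $y=0$ and $\Gamma=I_2$. There is a constant $C_\eta$ such that, for all sufficiently small $\tau>0$, the mean field iteration started from $\cN(0,\diag(1,\tau^2))$ satisfies $\Var[b_i]\le C_\eta\tau^2$ for all $i$. The second coordinate of the RMLE solution has variance greater than one.
\end{proposition}

The second obstruction concerns underdetermined problems with small noise. Their posteriors concentrate near a curved level set of the forward map, and they fall outside our convergence theorems. The next result shows that the method itself fails there, whatever the initialization.

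\begin{theorem}\label{thm:floor}
Consider \eqref{eq:RLS} with prior $\cN(0,I_d)$, any measurable $\cG:\R^d\to\R^p$, and any $\Gamma_{\rm obs}\succ0$. Let $v$ be a fixed point of the mean field iteration, with $v$ and $\cG(v)$ square integrable and $\Sigma=\Cov[v]\succ0$.
\begin{enumerate}[(a)]
\item There is an orthogonal projector $P$ of rank at most $p$ such that $x=(I-P)v$ has law $\cN(0,I-P)$ and
\[
\Cov[Pv-\varphi(x)]\succeq(P\Sigma P)^2\qquad\text{for every square integrable }\varphi(x).
\]
\item Let $\cG(a,b)=b+\theta|a|$ with $\theta\in(0,1]$, and let $y_{\rm obs}=0$ and $\Gamma_{\rm obs}=\sigma^2$. Then $\E[\cG(v)^2]^{1/2}\ge\theta^2/50$ for every $\sigma>0$. Under the posterior, the same quantity is at most $\sqrt2\,\sigma$.
\end{enumerate}
\end{theorem}

Part (a) says that the ensemble has a thickness of at least $\lambda_{\min}(\Sigma)$ around every graph over the directions that it leaves unchanged. The noise level does not appear in this bound.

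\section{Initialization and the nonlinear Bayesian smoothing problem}\label{sec:smoothing}

Section~\ref{subsec:warm} gives an initialization that reaches $\cB$ for every $\eta$ below the threshold. Section~\ref{subsec:smooth} applies the results to a nonlinear version of the smoothing problem in \cite{SQ}.

\subsection{A derivative-free warm start}\label{subsec:warm}

The input is any $\mu_0\in\R^d$, any invertible $S_0\in\R^{d\times d}$, and two integers $k$ and $k'$. The procedure does not use $A$.
\begin{enumerate}
\item For $l=0,\dots,k$, draw $J$ fresh vectors $w^{(j)}\sim\cN(0,I_d)$ and compute
\[
B_l=\Gamma^{-1/2}\,\CovE[H(\mu_0+S_lw),\,w],\qquad
S_{l+1}=S_l\Big(B_l^\top B_l+\tfrac1{144}\|B_l\|^2I\Big)^{-1/2}.
\]
\item Place all particles at $\mu_0$, and take $k'$ steps of \eqref{eq:alg} with the gain held at $\widehat\bK=\frac12S_kB_k^\dagger\Gamma^{-1/2}$.
\end{enumerate}
The first stage is an ensemble transform \cite{BEM} with an adaptive regularization. The second is a damped chord iteration, which on its own converges to $U$ when $\nu=0$.

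\begin{theorem}\label{thm:warm}
In the setting of Theorem~\ref{thm:local}, the constants $c$ and $C$ can be chosen so that the following also holds. Let $k\ge\log_2\cond(S_0)$ and $k'\ge C\log R$, where $R=3+\sqrt d+|\mu_0|$ and the condition number refers to the coordinates of Section~\ref{subsec:measures}. With probability at least $1-(k+2)e^{-cJ}$, the warm start ends in $\cB$, and \eqref{eq:alg} then converges to $V_\infty$ at rate $q^i$.
\end{theorem}

Accuracy $\epsilon$ therefore costs $O(\log(\cond(S_0)R/\epsilon))$ forward evaluations per sample.

\subsection{Exact sampling for nonlinear smoothing}\label{subsec:smooth}

Consider the inference of $v=x(0)$ from one full observation of a dynamical system:
\begin{equation}\label{eq:ode}
\dot x=\mathcal Ax+b(x),\qquad y=x(t)+\varepsilon,\qquad\varepsilon\sim\cN(0,\sigma^2I_d).
\end{equation}
Assume that $\mathcal A+\mathcal A^\top$ is a multiple of the identity, and that $b$ is $C^1$ with $\|Db\|\le\ell$ and constant divergence. The skew-symmetric part of $\mathcal A$ may be arbitrarily large.

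\begin{corollary}\label{cor:smooth}
Let $\ell t<\log(1+1/\sqrt3)$. There are constants $c,C$, depending only on $\ell t$, such that the following holds for all $d$, $\sigma$ and $y$. If $J\ge Cd$, then with probability at least $1-(k+2)e^{-cJ}$, ensemble Kalman RMLE with the warm start of Theorem~\ref{thm:warm} converges exponentially fast to $U$. The columns of $U$ are independent samples of the flat-prior posterior for \eqref{eq:ode}.
\end{corollary}

\begin{proof}
Take $A=e^{t\mathcal A}$. Since $n=d$, we have $\chi=0$. The matrix $Y(\tau)=e^{(t-\tau)\mathcal A}\,\partial_vx(\tau)\,A^{-1}$ satisfies
\[
Y(0)=I,\qquad Y(t)=DT,\qquad \dot Y=e^{(t-\tau)\mathcal A}\,Db\,e^{-(t-\tau)\mathcal A}\,Y .
\]
The exponentials are multiples of orthogonal matrices, so the coefficient has norm at most $\ell$. Hence $\|DT-I\|\le e^{\ell t}-1<1/\sqrt3$. By Liouville's formula, $\det DT$ is constant. Apply Theorem~\ref{thm:warm} and Proposition~\ref{prop:KL}.
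\end{proof}

\begin{remark}
These posteriors can be far from Gaussian, however small $\ell t>0$ is. Take $\mathcal A=0$, $\sigma=1$, $y=0$, and let $b$ act on each of $d/2$ pairs of coordinates by $(x_1,x_2)\mapsto(0,\ell\cos x_1)$. The posterior is a product of copies of a planar law that is not centrally symmetric. The Hellinger affinity between this law and its reflection in a point is continuous in the point and vanishes at infinity, so it is at most some $\vartheta<1$. Every Gaussian is centrally symmetric. By the triangle inequality, the posterior has total variation distance at least $(1-\vartheta^{d/2})/2$ from every Gaussian.
\end{remark}

\section{Nonlinear analysis}\label{sec:analysis}

Section~\ref{subsec:prelim} collects tools. Section~\ref{subsec:local} analyzes the iteration near its fixed point, Section~\ref{subsec:global} proves the global results, and Section~\ref{subsec:neg} proves the obstructions.

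\subsection{Preliminaries}\label{subsec:prelim}

For a matrix $V$ with $J$ columns, let $\wt V=V(I-\one\one^\top/J)/\sqrt N$, so that sample covariances are products $\wt V\wt V'^\top$. If $\phi$ is $L$-Lipschitz, then
\begin{equation}\label{eq:lip}
\|\wt{\phi(V)}-\wt{\phi(V')}\|_F\le L\|V-V'\|_J,\qquad \|\wt{\phi(V)}\|_F\le L\|\wt V\|_F .
\end{equation}
The second bound follows from the first by replacing each column of $V$ with the mean. For an ensemble $V$, put $X=\wt V$, $F=\wt{f(V)}$, $G=\wt{g(V)}$ and
\begin{gather*}
M=\big(I+(X+F)^\top(X+F)+G^\top G\big)^{-1},\qquad K=XM(X+F)^\top,\\
E=G^\top\big(r\one^\top+\Xi_2-g(V)\big).
\end{gather*}
The identity $B^\top(BB^\top+I)^{-1}=(I+B^\top B)^{-1}B^\top$ gives $\bK=[K,\ XMG^\top]$. Therefore
\begin{equation}\label{eq:Psi}
\Psi(V)=V+K\big(\Xi_1-T(V)\big)+XME .
\end{equation}

We will repeatedly use the following principle.
\begin{enumerate}
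\item[(L)] Consider a fixed expression built from matrices by sums, products, transposes, and inverses of matrices $\succeq I$. On arguments of bounded spectral norm, it is bounded in spectral norm, and it is Lipschitz in both the spectral and the Frobenius norm. The constants do not depend on the sizes of the matrices.
\end{enumerate}
This follows from $AB-A'B'=(A-A')B+A'(B-B')$ and $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$.

We also use standard facts about a standard Gaussian vector $\omega$ and an $L$-Lipschitz map $\psi$ with values in $\R^p$. See \cite{Mau} for (G1), \cite{Led} for (G2), and \cite[Remark~5.40 and Corollary~5.35]{Ver} for (G3) and (G4).
\begin{enumerate}[label=(G\arabic*)]
\item For a Borel set $\Omega$, we have $\PP(\Omega)\,\PP(\operatorname{dist}(\omega,\Omega)\ge t)\le e^{-t^2/4}$.
\item We have $\Cov[\psi,\omega]=\E D\psi$ and $\E|\psi-\E\psi|^2\le\E\|D\psi\|_F^2$. If $p=1$, then $\log\E e^{\psi-\E\psi}\le L^2/2$.
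\item For $\delta\in(0,1)$ and $J\ge C_\delta p$, the sample covariance of $J$ independent copies of $\psi(\omega)$ is within $\delta L^2$ of $\Cov[\psi]$ in spectral norm, except with probability $e^{-c_\delta J}$. Moreover $\|\Cov[\psi]\|\le L^2$.
\item A standard Gaussian $p\times J$ matrix has norm at most $\sqrt p+2\sqrt J$, except with probability $e^{-J/2}$.
\end{enumerate}
If $\|D\psi\|_F\le L$ and $W$ has $J$ independent standard Gaussian columns, then (G2) bounds the mean and the upper tail of the Lipschitz function of $W$ below, and gives
\begin{equation}\label{eq:frob}
\|\psi(W)-(\E\psi)\one^\top\|_J\le3L\quad\text{except with probability }e^{-J/2}.
\end{equation}
The first identity in (G2) was used in \cite{RSE} to interpret ensemble regressions as averaged Jacobians. Here we apply it to $T^{-1}$, because at the fixed point it is the images of the particles that are Gaussian.

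\subsection{Analysis near the fixed point}\label{subsec:local}

\subsubsection{The contraction inequality}

At $U$ the gain is close to half of an average of inverse Jacobians. The threshold comes from the following lemma.

\begin{lemma}\label{lem:key}
Let $\eta<1/\sqrt3$. The set $\mathcal Q=\{B^{-1}:\|B-I\|\le\eta\}$ is compact and convex. For each $Q\in\mathcal Q$, the map $v\mapsto v-\frac12QT(v)$ is $q_0$-Lipschitz.
\end{lemma}

\begin{proof}
We have $Q\in\mathcal Q$ if and only if $|x-Qx|\le\eta|Qx|$ for all $x$. Completing the square shows that this is equivalent to $\|(1-\eta^2)Q-I\|\le\eta$. Hence $\mathcal Q$ is a closed ball.

Let $w=v-v'$, $x=T(v)-T(v')$ and $p=Qx$. Then $|x-w|\le\eta|w|$ and $|x-p|\le\eta|p|$. By the Cauchy--Schwarz inequality,
\[
|w-p|^2\le\eta^2(|w|+|p|)^2\le3\eta^2\big(|w|^2+\tfrac12|p|^2\big).
\]
It follows that
\[
|w-\tfrac12p|^2=\tfrac12|w|^2+\tfrac12|w-p|^2-\tfrac14|p|^2\le\frac{1+3\eta^2}2|w|^2-\frac{1-3\eta^2}4|p|^2\le q_0^2|w|^2.\qedhere
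\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\delta,\rho,\chi\le1$. In this proof $C$ denotes absolute constants. Put $Z=\wt\Xi_1$. By (G2) and convexity,
\[
Q:=\Cov[u,\xi]=\E\big[DT(u)^{-1}\big]\in\mathcal Q.
\]
Apply (G3) to the vector $(u,\xi,r^\top g(u)/\lambda)$, omitting the last entry if $\lambda=0$. Apply (G4) to $\Xi_1$ and $\Xi_2$, and \eqref{eq:frob} to $g\circ T^{-1}$. For $J\ge C_\delta d$, we obtain an event $\cE$ of probability at least $1-e^{-c_\delta J}$ on which
\begin{equation}\label{eq:event}
\begin{gathered}
\|ZZ^\top-I\|\le\delta,\qquad\|\wt UZ^\top-Q\|\le\delta,\qquad\|\wt U\|\le C,\qquad\|U\|_J\le C\sqrt d,\\
|\wt{g(U)}{}^\top r|\le C\lambda,\qquad\|g(U)\|_J\le C\nu,\qquad\|\Xi_2\|\le5s\sqrt N .
\end{gathered}
\end{equation}
We work on $\cE$. For any ensemble $V$, we have $\|G\|_F\le\|g(V)\|_J\le C\nu(1+\|V-U\|_J)$. Estimating the three terms of $E$ separately gives
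\begin{equation}\label{eq:E}
\begin{aligned}
\|E\|_J&\le2|G^\top r|+5s\|G\|_F+\|G\|\,\|g(V)\|_J\\
&\le2|G^\top r|+C\chi\,(1+\|G\|)\,(1+\|V-U\|_J).
\end{aligned}
\end{equation}

Now let $V,V'\in\cB$ and $\Delta=\|V-V'\|_J$. By \eqref{eq:lip} and \eqref{eq:event}, the matrices $X$ and $F$ have spectral norm at most $C$, while $\|G\|_F\le C\nu$ and $|G^\top r|\le C\lambda$. Also $\|G-G'\|_F\le\nu\Delta$ and $|(G-G')^\top r|\le\lambda\Delta$. The same term-by-term estimate, together with (L), yields
\[
\|E\|_J\le C\chi,\qquad\|E-E'\|_J\le C\chi\Delta,\qquad\|K-K'\|+\|XM-X'M'\|\le C\Delta .
\]
At $V=U$ we have $X+F=Z$, so $K$ is within $C\chi$ of $\wt UZ^\top(I+ZZ^\top)^{-1}$. Hence $\|K-\frac12Q\|\le C(\delta+\rho+\chi)$ throughout $\cB$. By \eqref{eq:Psi},
\begin{align*}
\Psi(V)-\Psi(V')={}&\big[V-V'-K(T(V)-T(V'))\big]+(K-K')\big(T(U)-T(V')\big)\\
&+\big[XME-X'M'E'\big].
\end{align*}
Lemma~\ref{lem:key} bounds the first term by $(q_0+C(\delta+\rho+\chi))\Delta$. The second is at most $C\rho\Delta$, and the third is at most $C\chi\Delta$. Moreover $\|\Psi(U)-U\|_J\le C\chi$.

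Choose $\delta$ and $\rho$, and then the bound on $\chi$, so that the total Lipschitz constant is at most $q$ and $C\chi\le(1-q)\rho$. The contraction mapping theorem gives (a), and also $\|V_\infty-U\|_J\le C\chi/(1-q)$, which is (b).

For (c), the singular values of $Q$ are at least $1/2$, so $K$ is invertible when $\delta$, $\rho$ and $\chi$ are small. The map $v\mapsto v+\bK_\infty(y^{(j)}-H(v))$ has Lipschitz constant at most $q_0+C(\delta+\rho+\chi)<1$ on $\R^d$. It therefore has exactly one fixed point.
\end{proof}

\subsubsection{The limiting distribution}

\begin{proof}[Proof of Proposition~\ref{prop:KL}]
Change variables to $z=T(v)$, under which $\pi_u$ becomes $\cN(0,I)$. Put $h=g\circ T^{-1}$, $\nu'=\nu/(1-\eta)$ and $\lambda'=\lambda/(1-\eta)$. Then $\E h=0$, $\|Dh\|_F\le\nu'$, and $r^\top h$ is $\lambda'$-Lipschitz. By (G2), $\E|h|^2\le\nu'^2$.

Since $\det(DH^\top DH)=(\det DT)^2\det(I+Dh^\top Dh)$, the density of $\pi_{\rm Jef}$ relative to $\pi_u$ is proportional to $e^\psi$, where
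\[
\psi=r^\top h-\tfrac12|h|^2+\tfrac12\log\det(I+Dh^\top Dh).
\]
The last term lies in $[0,\nu'^2/2]$. Thus $\log\E e^\psi\le(\lambda'^2+\nu'^2)/2$ by (G2), and $\E\psi\ge-\nu'^2/2$. The divergence equals $\log\E e^\psi-\E\psi$, which proves the first bound.

For $\pi$, the exponent is $\psi_0-\frac12|h|^2$ with $\psi_0=r^\top h-(\log\det DT)\circ T^{-1}$. The function $\psi_0$ is $(\lambda+\beta)/(1-\eta)$-Lipschitz. The divergence is at most $\log\E e^{\psi_0-\E\psi_0}+\frac12\E|h|^2$, and (G2) gives the second bound.
\end{proof}

\subsubsection{Sharpness of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Identify $\R^2$ with $\mathbb C$. Put $a=e^{\mathrm i\pi/6}/\sqrt3$ and $b=\gamma(1-\mathrm i/\sqrt3)$. When $\gamma=1$, both numbers are at distance $1/\sqrt3$ from $1$. Fix $\gamma>1$ with $|b-1|<\eta$. Since $b/(2a)=\gamma e^{-\mathrm i\pi/3}$,
\begin{equation}\label{eq:unstable}
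|1-b/(2a)|^2=1-\gamma+\gamma^2>1 .
\end{equation}
For $t,\tau>0$, define
\[
H(v)=T(v)=\Big(a+(b-a)\big(1+|v|^2/t^2\big)^{-\tau}\Big)v .
\]
Differentiation gives $\|DT-I\|\le\max(|a-1|,|b-1|)+2\tau|b-a|$. Fix $\tau$ so that this is at most $\eta$. We also have $DT(0)=b$ and
\[
\|DT(v)-a\|\le(1+2\tau)|b-a|\big(1+|v|^2/t^2\big)^{-\tau}.
\]
Since $|u|\ge|\xi|/2$, dominated convergence shows that $Q=\E[DT(u)^{-1}]\to a^{-1}$ as $t\to0$. By \eqref{eq:unstable}, we can fix $t$ so that $I-\frac12Q\,DT(0)$ has spectral radius greater than one.

The residual $\Xi_1-T(V)$ vanishes at $U$. Hence $D\Psi(U)$ is block diagonal, with blocks $I-K\,DT(u^{(j)})$. As $J\to\infty$, we have $K\to Q/2$ and $\min_j|u^{(j)}|\to0$ in probability. With probability tending to one, $D\Psi(U)$ therefore has an eigenvalue outside the closed unit disc.

The rest is the usual stable manifold argument, as in \cite{LSJR}. Split $\R^{2\times J}=\mathcal V_+\oplus\mathcal V_-$ according to whether the eigenvalues have modulus greater than one. There are norms on the two spaces and $\vartheta>0$ such that $D\Psi(U)$ expands $\mathcal V_+$ by at least $1+3\vartheta$ and has norm at most $1+\vartheta$ on $\mathcal V_-$. Use the maximum of the two norms, and take a closed ball around $U$ on which $\Psi-D\Psi(U)$ is $\vartheta$-Lipschitz.

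Within this ball, if the difference of two points has its larger component in $\mathcal V_+$, then the same holds for their images, and that component grows by at least $1+2\vartheta$. Let $\Lambda$ be the closed set of points whose orbits stay in the ball. Then $\Lambda$ meets each translate of $\mathcal V_+$ at most once, so it is null by Fubini's theorem.

Finally, $\Psi$ is analytic. At an ensemble of identical particles the gain vanishes to second order, so $D\Psi=I$ there. Thus $\det D\Psi\ne0$ almost everywhere, and preimages of null sets are null. Every ensemble that converges to $U$ lies in the null set $\bigcup_i\Psi^{-i}(\Lambda)$.
\end{proof}

\subsection{Global convergence analysis}\label{subsec:global}

To prove Theorem~\ref{thm:global}, we must show that $F$ stays small in spectral norm. The deterministic bound \eqref{eq:lip} loses a factor $\sqrt d$, and (G3) does not apply because the particles interact. We will use concentration for Lipschitz functions of a whole Gaussian matrix, a device familiar from \cite{LLC}. The iterates do not obey a dimension-free Lipschitz bound, because fluctuations of the gain are multiplied by the large mean residual. We therefore treat the ensemble means as free parameters and take a union bound over them.

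In Sections~\ref{sss:prescribed}--\ref{sss:entry}, constants depend only on $\kappa$ unless a dependence on $\delta$ is indicated.

\subsubsection{The iteration with prescribed means}\label{sss:prescribed}

Let $\phi=(f,\ sg,\ r^\top g)$ and $\Phi=\wt{\phi(V)}$. The map $\phi$ is $\alpha$-Lipschitz with $\alpha=\eta+\chi$. Put $Z=\wt\Xi_1$ and $Z_2=\wt\Xi_2/s$. Centering \eqref{eq:Psi} gives
\[
\wt{\Psi(V)}=\Theta(X,\Phi,Z,Z_2):=X+K(Z-X-F)+XM\wt E,\qquad\wt E=(sG)^\top Z_2-G^\top G .
\]
Since $s\ge1$, principle (L) applies to $\Theta$ uniformly in $s$. Also
\begin{equation}\label{eq:linear}
\Theta(X,0,Z,Z_2)=Z+(I+XX^\top)^{-1}(X-Z).
\end{equation}

\begin{lemma}\label{lem:near}
There is an absolute constant $\delta_0\in(0,1/2)$ with the following property. Suppose that two sets of arguments both satisfy $\|X-Z\|\le\delta_0$, $\|\Phi\|\le\delta_0$, $\|ZZ^\top-I\|\le\delta_0$ and $\|Z_2\|\le5$. Then $\|K-\frac12I\|\le\frac1{10}$, and in either the spectral or the Frobenius norm,
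\[
\|\Theta-\Theta'\|_*\le\tfrac23\|X-X'\|_*+C\big(\|\Phi-\Phi'\|_*+\|Z-Z'\|_*+\|Z_2-Z_2'\|_*\big).
\]
\end{lemma}

\begin{proof}
At $X=Z$ and $\Phi=0$ we have $K=ZZ^\top(I+ZZ^\top)^{-1}$. So $\|K-\frac12I\|\le C\delta_0$ by (L). Now write
\begin{align*}
\Theta-\Theta'={}&(I-K)(X-X')+K(Z-Z'-F+F')+XM(\wt E-\wt E')\\
&+(K-K')(Z'-X'-F')+(XM-X'M')\wt E'.
\end{align*}
The matrix $\wt E$ does not depend on $X$, and the two right-hand factors on the second line have spectral norm at most $C\delta_0$. Apply (L) and take $\delta_0$ small.
\end{proof}

Write $V_0=\mu_0\one^\top+SW$ with $S=\Sigma_0^{1/2}$. Let $\omega$ be the standard Gaussian matrix obtained by stacking $W$, $\Xi_1$ and $\Xi_2$. For a sequence $m=(m_0,m_1,\dots)$ in $\R^d$, define
\[
X_0^m=S\wt W,\qquad V_i^m=m_i\one^\top+\sqrt NX_i^m,\qquad\Phi_i^m=\wt{\phi(V_i^m)},\qquad X_{i+1}^m=\Theta(X_i^m,\Phi_i^m,Z,Z_2).
\]
If $m_0,\dots,m_i$ are the true ensemble means, then $V_k^m=V_k$ for $k\le i$.

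For $\delta>0$, let $\cE_0$ be the event that $\|Z_2\|\le5$ and that the joint sample covariance of $W$ and $\Xi_1$ is within $\delta$ of $I_{2d}$. For $J\ge C_\delta d$, it has probability at least $1-e^{-c_\delta J}\ge3/4$. Call $(\omega,m)$ \emph{$i$-good} if $\omega\in\cE_0$ and $\|\Phi_k^m(\omega)\|\le\delta$ for all $k<i$.

\begin{lemma}\label{lem:stab}
There are $i_0$, $\delta_*$, $\alpha_*$ and $C$, depending only on $\kappa$, such that the following hold for all $\delta\le\delta_*$, $\alpha\le\alpha_*$ and $i\ge0$.
\begin{enumerate}[(a)]
\item If $(\omega,m)$ is $i$-good, then $\|X_k^m\|\le C$ for $k\le i$, and $\|X_k^m-Z\|\le\delta_0$ for $i_0\le k\le i$.
\item If $(\omega,m)$ and $(\omega',m')$ are both $i$-good, then
\[
\|\Phi_i^m(\omega)-\Phi_i^{m'}(\omega')\|_F\le C\alpha\Delta,\qquad\Delta=\|\omega-\omega'\|_J+\max_{k\le i}|m_k-m_k'| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
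Take $\delta_*\le\delta_0$. Let $X_k^\circ$ be the iterates of \eqref{eq:linear} starting from $S\wt W$. They have the form $X_k^\circ=L_kS\wt W+(I-L_k)Z$ with $L_k\in\R^{d\times d}$. On $\cE_0$, every unit vector $x$ therefore satisfies
\[
|X_k^{\circ\top}x|^2\ge\tfrac12\big(\kappa^{-2}|L_k^\top x|^2+|x-L_k^\top x|^2\big)\ge\frac1{4\kappa^2}.
\]
By \eqref{eq:linear}, $\|X_k^\circ-Z\|\le4\kappa(1+1/(4\kappa^2))^{-k}$. Choose $i_0$ so that this is at most $\delta_0/2$ at $k=i_0$. For small $\delta_*$, principle (L) and induction give $\|X_k^m-X_k^\circ\|\le C^k\delta\le\delta_0/2$ for $k\le\min(i,i_0)$. For $i_0\le k<i$, compare with $\Theta(Z,0,Z,Z_2)=Z$ in Lemma~\ref{lem:near}. This gives $\|X_{k+1}^m-Z\|\le\frac23\delta_0+C\delta\le\delta_0$, and (a) follows.

For (b), let $x_k=\|X_k^m(\omega)-X_k^{m'}(\omega')\|_F$, so that $x_0\le\kappa\Delta$. By \eqref{eq:lip}, the two matrices $\Phi_k$ differ by at most $\alpha(x_k+2\Delta)$ in Frobenius norm. Let $k<i$. If $k<i_0$, principle (L) gives $x_{k+1}\le C(x_k+\Delta)$. If $k\ge i_0$, Lemma~\ref{lem:near} gives
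\[
x_{k+1}\le(\tfrac23+C\alpha)x_k+C\Delta\le\tfrac34x_k+C\Delta .
\]
Thus $x_i\le C\Delta$ uniformly in $i$, which proves (b).
\end{proof}

\subsubsection{Concentration of the nonlinear terms}

The next lemma uses exchangeability in place of independence of the particles.

\begin{lemma}\label{lem:exch}
Let $\omega$ be a standard Gaussian matrix with $J$ columns. Let $\Omega$ be a Borel set that is invariant under column permutations, with $\PP(\Omega)\ge1/2$. Suppose that $\Phi:\Omega\to\R^{p\times J}$ commutes with column permutations and satisfies
\[
\Phi\one=0,\qquad\|\Phi\|_F\le L\sqrt N,\qquad\|\Phi(\omega)-\Phi(\omega')\|_F\le L\|\omega-\omega'\|_J .
\]
Then $\PP(\Omega\cap\{\|\Phi\|>20L\})\le e^{-2J}$.
\end{lemma}

\begin{proof}
The matrix $\E[1_\Omega\Phi^\top\Phi]$ commutes with all permutations and annihilates $\one$. It is therefore a multiple of $I-\one\one^\top/J$. Its trace is at most $L^2N$, so $\E[1_\Omega|\Phi x|^2]\le L^2$ for every unit vector $x\in\R^J$.

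By Markov's inequality, $\Omega_x=\Omega\cap\{|\Phi x|\le2L\}$ has probability at least $1/4$. By (G1), $\omega$ is within Frobenius distance $5\sqrt J$ of $\Omega_x$, except with probability $4e^{-25J/4}$. For such $\omega\in\Omega$, we have $|\Phi x|\le2L+5\sqrt2L\le10L$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^J$ points. The norm $\|\Phi\|$ is at most twice the maximum over the net, and $4\cdot5^Je^{-25J/4}\le e^{-2J}$.
\end{proof}

\begin{lemma}\label{lem:unif}
Fix $\delta\le\delta_*$. Let $\alpha$ be sufficiently small in terms of $\delta$ and $\kappa$, and let $J\ge C_\delta d$. Suppose that $R'\ge1$ and $i_1\ge0$ satisfy
\begin{equation}\label{eq:entropy}
(i_1+1)(3R')^{d(i_1+1)}\le e^J .
\end{equation}
Then, with probability at least $\PP(\cE_0)-e^{-J}$, the pair $(\omega,m)$ is $(i_1+1)$-good simultaneously for all $m$ with $\max_{k\le i_1}|m_k|\le R'$.
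\end{lemma}

\begin{proof}
First fix $m$, and let $\Omega_i$ be the set of $\omega$ for which $(\omega,m)$ is $i$-good. This set is permutation invariant, and $\Phi_i^m$ commutes with permutations. On $\Omega_i$, \eqref{eq:lip} and Lemma~\ref{lem:stab}(a) give
\[
\|\Phi_i^m\|_F\le\alpha\sqrt d\,\|X_i^m\|\le C\alpha\sqrt N .
\]
By Lemma~\ref{lem:stab}(b), Lemma~\ref{lem:exch} applies with $L=C\alpha$ whenever $\PP(\Omega_i)\ge1/2$. Take $\alpha$ so small that $20L\le\delta/2$. Then
\[
\PP\big(\Omega_i\cap\{\|\Phi_i^m\|>\delta/2\}\big)\le e^{-2J},\qquad\PP(\Omega_{i+1})\ge\PP(\Omega_i)-e^{-2J}.
\]
Since $\PP(\Omega_0)\ge3/4$ and $(i_1+1)e^{-2J}\le1/4$, these bounds hold for all $i\le i_1$ by induction. Thus $\max_{i\le i_1}\|\Phi_i^m\|\le\delta/2$ on $\cE_0$, except with probability $(i_1+1)e^{-2J}$.

The ball of radius $R'$ has a $1$-net with at most $(3R')^d$ points. By \eqref{eq:entropy}, the last bound holds on $\cE_0$ for all sequences of net points, except with probability $e^{-J}$.

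Now let $m$ be any sequence in the ball, and let $m'$ be a net sequence with $|m_k-m_k'|\le1$. If $(\omega,m)$ is $i$-good with $i\le i_1$, then Lemma~\ref{lem:stab}(b) gives $\|\Phi_i^m\|\le\delta/2+C\alpha\le\delta$. So $(\omega,m)$ is $(i+1)$-good, and induction completes the proof.
\end{proof}

\subsubsection{Entry into the basin}\label{sss:entry}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $\rho$ and $\cE$ from Theorem~\ref{thm:local}, with $1/10$ as the bound on $\|Df\|$ and $q=3/4$. Let $e_i=\|V_i-U\|_J$. We work on the intersection of $\cE$, the event $\|W\|\le3\sqrt J$, and the event of Lemma~\ref{lem:unif}, with $R'$ and $i_1$ specified below. Then $e_0\le CR$.

Suppose that $i\le i_1$ and that the means of $V_0,\dots,V_i$ have norm at most $R'$. Use these means as $m_0,\dots,m_i$, and set the later entries to zero. For $k\le i$, the true ensemble $V_k$ then satisfies $\|\Phi\|\le\delta$ and the bounds of Lemma~\ref{lem:stab}(a). In particular $\|G\|\le\delta$ and $|G^\top r|\le\delta$, so \eqref{eq:E} gives $\|E\|_J\le2\delta+C\chi(1+e_k)$. By \eqref{eq:Psi},
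\[
V_{k+1}-U=(I-K)(V_k-U)-K\big(f(V_k)-f(U)\big)+XME .
\]
For $k<i_0$ this gives $e_{k+1}\le C(e_k+1)$. For $k\ge i_0$, Lemma~\ref{lem:near} gives $\|K-\frac12I\|\le\frac1{10}$, and so
\[
e_{k+1}\le\big(\tfrac35+C\alpha\big)e_k+C(\delta+\alpha)\le\tfrac34e_k+\rho/8 .
\]
Here we first fix $\delta$ small and then take $\alpha$ small. Consequently
\begin{equation}\label{eq:decay}
e_k\le C_1R(3/4)^k+\rho/2\qquad\text{for }k\le i+1,
\end{equation}
and the mean of $V_k$ has norm at most $e_k+\|U\|_J\le C_2R$. The constants $C_1,C_2\ge1$ do not depend on $R'$ or $i_1$, and the case $k=0$ requires no hypothesis on the means.

Set $R'=C_2R$, and let $i_1$ be the least integer with $C_1R(3/4)^{i_1}\le\rho/2$. Then $i_1\le C\log R$, so \eqref{eq:entropy} holds when $J\ge Cd\log^2R$. By induction, \eqref{eq:decay} holds for all $k\le i_1$, and hence $V_{i_1}\in\cB$.

For $i\le i_1$ we have $\|V_i-V_\infty\|_J\le e_i+\rho$. For $i\ge i_1$, Theorem~\ref{thm:local} gives $\|V_i-V_\infty\|_J\le2\rho(3/4)^{i-i_1}$. By minimality of $i_1$, both bounds are at most $CR(3/4)^i$. The exceptional events have total probability at most $e^{-cJ}$.
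\end{proof}

\subsubsection{Analysis of the warm start}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
The warm start also commutes with the coordinate changes of Section~\ref{subsec:measures}. Let $\delta\le10^{-3}$ and $6\nu\le\delta$. Condition on $S=S_l$, and split $B=B_l$ into its first $d$ rows $B^{(1)}$ and its remaining rows $B^{(2)}$. By (G2),
\[
\Cov[T(\mu_0+Sw),w]=\bar DS,\qquad\bar D=\E\,DT(\mu_0+Sw),\qquad\|\bar D-I\|\le\eta.
\]
Apply (G3) to $\big(w,\ T/\|S\|,\ r^\top g/(\lambda\|S\|)\big)$ and \eqref{eq:frob} to $g$, with all functions evaluated at $\mu_0+Sw$. Except with probability $e^{-cJ}$,
\begin{equation}\label{eq:B}
\|B^{(1)}-\bar DS\|\le\delta\|S\|,\qquad\|B^{(2)}\|_F\le6\nu\|S\|,\qquad|B^{(2)\top}r|\le C\lambda\|S\| .
\end{equation}

The singular values of $\bar D$ lie in $[0.42,1.58]$, so $0.4\|S\|\le\|B\|\le1.6\|S\|$. Let $\Lambda=(B^\top B+\|B\|^2I/144)^{1/2}$, and let $x$ be a unit vector. Then $|\Lambda x|\ge\max(|Bx|,\|S\|/30)$, and therefore
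\[
0.42|Sx|\le|Bx|+2\delta\|S\|\le1.06|\Lambda x|,\qquad
|\Lambda x|\le|Bx|+\frac{\|B\|}{12}\le\Big(1.6+\frac{\cond(S)}6\Big)|Sx| .
\]
It follows that $\cond(S\Lambda^{-1})\le5+\cond(S)/2$. Hence $\cond(S_k)\le10+2^{-k}\cond(S_0)\le11$.

Put $\widehat A=B_kS_k^{-1}$. By \eqref{eq:B}, it is within $22\delta$ of the matrix with blocks $\bar D$ and $0$. We have $\widehat\bK=\frac12(\widehat A^\top\widehat A)^{-1}\widehat A^\top=[\widehat K_1,\widehat K_2]$, and \eqref{eq:B} gives
\[
\|\widehat K_1-\tfrac12\bar D^{-1}\|\le C\delta,\qquad\|\widehat K_2\|_F\le C\nu,\qquad|\widehat K_2r|\le C\lambda .
\]
Since $\bar D^{-1}\in\mathcal Q$, Lemma~\ref{lem:key} shows that the update with gain $\widehat\bK$ is a $q$-contraction on all ensembles, once $\delta$ is small. On the event $\cE$, it moves $U$ by
\[
\|\widehat K_2(r\one^\top+\Xi_2-g(U))\|_J\le C\chi .
\]
After $k'$ steps the distance from $U$ is at most $CRq^{k'}+C\chi/(1-q)$. This is at most $\rho$ for suitable constants.
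\end{proof}

\subsection{Analysis of the mean field obstructions}\label{subsec:neg}

We write $\sd$ for the standard deviation.

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Let $(\xi_1,\xi_2)$ be the two components of the perturbation. The RMLE solution is $(\xi_1,\xi_2-\eta|\xi_1|)$, which gives the last claim.

By induction, $a_i=p_ia_0+(1-p_i)\xi_1$ with $p_i\in(0,1]$, and $b_i$ is even under $(a_0,\xi_1)\mapsto(-a_0,-\xi_1)$. Indeed, these properties make the gain diagonal, and then $p_{i+1}=p_i/(1+\Var a_i)$. Since $\Var a_i\in[\frac12,1]$, we have $p_i\le(2/3)^i$. Put $g_i=\eta|a_i|$. Then $\gamma_i=\Var g_i\in[\eta^2/6,1]$ and $\sd(g_{i+1}-g_i)\le2(2/3)^i$. The second coordinate obeys
\[
b_{i+1}=b_i+k_ie_i,\qquad e_i=\xi_2-b_i-g_i,\qquad k_i=\frac{\beta_i}{1+\Var[b_i+g_i]},\qquad\beta_i=\Cov[b_i,b_i+g_i].
\]
Expanding the covariance gives
\[
\beta_{i+1}=\beta_i+k_i\Cov[e_i,2b_i+g_i]+k_i^2\Var e_i+\Cov[b_{i+1},g_{i+1}-g_i].
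\]

Let $s_i=\sd(b_i)$, and suppose that $s_i\le1$. Then $|\beta_i|\le2s_i$ and $\Var[b_i+g_i]=\gamma_i+O(s_i)$. Since $\xi_2$ is independent of $g_i$, we also have $\Cov[e_i,2b_i+g_i]=-\gamma_i+O(s_i)$. Hence, with an absolute constant $C\ge1$,
\[
s_{i+1}\le s_i+3|\beta_i|,\qquad|\beta_{i+1}|\le\Big(\frac1{1+\gamma_i}+Cs_i\Big)|\beta_i|+C(2/3)^is_i .
\]
As long as $Cs_i\le\eta^2/56$, the bracket is at most $1-\eta^2/8$. The quantity $\ell_i=s_i+24\eta^{-2}|\beta_i|$ then satisfies
\[
\ell_{i+1}\le\big(1+24C\eta^{-2}(2/3)^i\big)\ell_i .
\]
The infinite product of these factors is finite, and $\ell_0=\tau+24\eta^{-2}\tau^2$. For small $\tau$, the condition on $s_i$ therefore holds for all $i$, and $s_i/\tau$ is bounded in terms of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $\varepsilon\sim\cN(0,\Gamma_{\rm obs})$ and $\zeta\sim\cN(0,I)$ be the perturbations of the two blocks of \eqref{eq:RLS}. Define
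\[
\bar A=\Cov[\cG(v),v]\,\Sigma^{-1},\qquad\Omega=\Cov[\cG(v)-\bar Av],\qquad\bar H=\begin{bmatrix}\bar A\\I\end{bmatrix},\qquad\bar\Gamma=\diag(\Gamma_{\rm obs}+\Omega,\,I).
\]
By the Woodbury identity, the gain equals
\[
\Sigma\bar H^\top(\bar H\Sigma\bar H^\top+\bar\Gamma)^{-1}=(\Sigma^{-1}+\bar H^\top\bar\Gamma^{-1}\bar H)^{-1}\bar H^\top\bar\Gamma^{-1}.
\]
The fixed point equation is therefore
\begin{equation}\label{eq:fp}
v=\zeta+L\big(y_{\rm obs}+\varepsilon-\cG(v)\big),\qquad L=\bar A^\top(\Gamma_{\rm obs}+\Omega)^{-1}.
\end{equation}
Let $P$ be the orthogonal projector onto the range of $L$. Then $x=(I-P)v=(I-P)\zeta$. The matrix $B=I+L\bar A$ is symmetric, satisfies $B\succeq I$, and commutes with $P$. By \eqref{eq:fp} and $\Omega\succeq0$,
\[
\Cov[\zeta+L\varepsilon,\,v]=B\Sigma,\qquad\Cov[\zeta+L\varepsilon]=I+L\Gamma_{\rm obs}L^\top\preceq B .
\]
The vector $z=B^{-1}(P\zeta+L\varepsilon)$ is independent of $x$. It satisfies $\Cov[z]\preceq I$ and $\Cov[z,Pv]=P\Sigma P$. Hence $\Cov[z,Pv-\varphi(x)]=P\Sigma P$ for every $\varphi$. For any vector $w$, put $w'=P\Sigma Pw$. Then
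\[
|w'|^2=\Cov\big[w'^\top z,\ w^\top(Pv-\varphi(x))\big]\le|w'|\,\sd\big(w^\top(Pv-\varphi(x))\big),
\]
which proves (a).

For (b), let $\delta=\E[\cG(v)^2]^{1/2}$. We may assume that $\delta<1/2$. If $P=0$, then $v=\zeta$ and $\delta\ge1$, so $P$ has rank one. Use orthonormal coordinates $(t,x)$ along its range and its kernel, so that $x\sim\cN(0,1)$. If $v=(a,b)$, the point $v'=(a,-\theta|a|)$ lies on $\{\cG=0\}$, and $|v-v'|=|\cG(v)|$. Its coordinates $t'$ and $x'$ are thus within $\delta$ of $t$ and $x$ in $L^2$. Since $\delta^2<1/2$, the variable $x'$ takes both signs.

The two rays that form $\{\cG=0\}$ therefore lie on opposite sides of the $t$-axis. They form the graph of
\[
\varphi(x)=\alpha_1\max(x,0)+\alpha_2\max(-x,0).
\]
This graph turns through the angle $2\arctan\theta$, so $\alpha=\max(|\alpha_1|,|\alpha_2|)\ge\theta$. As $t'=\varphi(x')$, the number $e=\E[(t-\varphi(x))^2]^{1/2}$ is at most $(1+\alpha)\delta$.

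Part (a) gives $\Var t\le e$. The covariance matrix of $(\max(x,0),\max(-x,0))$ has smallest eigenvalue $\frac12-\frac1\pi>0.16$. Consequently
\[
0.4\,\alpha\le\sd(\varphi(x))\le e+\sqrt e .
\]
It follows that $\delta\ge\min(\alpha/5,\alpha^2/25)/(1+\alpha)\ge\theta^2/50$.

Under the posterior, $a$ is a centered Gaussian with variance at most one. Given $a$, the variable $\cG$ is Gaussian with mean $\theta|a|\sigma^2/(1+\sigma^2)$ and variance at most $\sigma^2$. Its second moment is therefore at most $2\sigma^2$.
\end{proof}

\begin{remark}
The mean field fixed points of the ensemble RML smoother \cite{CO,RSE} satisfy \eqref{eq:fp} with $\Omega$ replaced by zero. After \eqref{eq:fp} we used only $\Omega\succeq0$, so Theorem~\ref{thm:floor} holds for that method as well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

This work gives a nonlinear, finite ensemble convergence theory for the method of Stavrinides and Qian. For forward maps with a nearly flat range, tangential nonlinearity decides stability, with the sharp threshold $1/\sqrt3$, and normal nonlinearity decides accuracy. For a flat range, $O(d)$ particles yield exact independent samples of a non-Gaussian posterior, at a cost per sample that is logarithmic in the accuracy. For underdetermined problems with small noise, the method can fail even with an infinite ensemble.

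Several questions remain open. The constant in Theorem~\ref{thm:global} is not explicit, and we reach the full range $\eta<1/\sqrt3$ globally only with a warm start. We do not know the largest $\eta$ for which the unmodified iteration converges from a well-scaled Gaussian ensemble, or whether the factor $\log^2R$ is needed. The two obstructions are proved for the mean field iteration only. Finally, Theorem~\ref{thm:floor} suggests that sampling near a curved level set requires a gain that is not a regression over the current ensemble.

\end{document}
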